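\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\inc}{\mathrm{inc}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\zero}{\mathrm{zero}}

\begin{document}

\begin{frontmatter}

\title{Undecidability of mean stability of switched linear systems with two timers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we show that the exact stability test of Ogura and Preciado for Markov regenerative switched linear systems has no algorithmic extension from one timer to two. We consider switching signals generated by a finite Markov chain interacting with deterministic timers whose speeds may depend on the mode, all data being rational. With one timer, their test decides exponential $m$th mean stability in every dimension, provided that $m$ is even or the coefficient matrices are Metzler. We construct a single signal with two timers, a periodic sampler and a repair facility with three speeds, under which the stability of a scalar system with two free rational coefficients is undecidable for every $m$. The speeds can be any positive rationals whose ratios are multiplicatively independent, such as $0.99$, $1$, and $1.01$. The signal is regenerative, and its cycle length has an exponential moment.
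\end{abstract}

\end{frontmatter}

\section{Introduction}

Markov regenerative processes form one of the largest classes of switching signals for which mean stability is characterized by a finite matrix. Ogura and Preciado (2016), extending in particular the work of Ogura and Martin (2015), proved that exponential $m$th mean stability under such a signal is equivalent to the Schur stability of a matrix of moments taken over one cycle. They require the cycles to be bounded, and either $m$ to be even or the system to be positive. They name two applications: feedback based on periodic samples of the mode, and failure-prone controllers served by a single repair facility. In each of them, only one non-exponential timer runs at a time, which is the standard way to obtain a Markov regenerative process (Choi, Kulkarni and Trivedi, 1994).

However, a system may well contain both a sampler and a repair facility, and then two timers run concurrently. The known results for concurrent timers are less explicit. For impulsive systems driven by several independent renewal processes, Antunes, Hespanha and Silvestre (2013) characterize mean exponential stability by the spectral radius of an integral operator. Br\'azdil et al.\ (2011) show that two deterministic timers and one random delay can prevent long-run frequencies from existing. One could still hope for an exact and checkable criterion when the signal regenerates quickly.

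In this paper, we prove that no such criterion exists if the speed of the repair facility may depend on the mode. We construct one fixed signal, driven by a periodic sampler and a facility with three speeds, that switches among the scalar equations $\dot x=0$, $\dot x=a_1x$, and $\dot x=a_2x$. No algorithm decides from the rational numbers $a_1$ and $a_2$ whether this system is exponentially $m$th mean stable. The system is positive, its state never jumps, and the speeds can be arbitrarily close to each other. The signal is regenerative, so that the only hypothesis of Ogura and Preciado (2016) that fails is the boundedness of the cycles, which have an exponential tail instead. The number of timers is optimal, because with one timer their theorem yields a decision procedure.

Earlier undecidability results for switched linear systems concern worst-case switching. Examples are the boundedness of matrix products (Blondel and Tsitsiklis, 2000), uniform stability in continuous time (arXiv:2612.44214), and the mortality of $2\times2$ matrices (Quartz et al., 2026). For stochastic timed models, Akshay et al.\ (2016) prove undecidability using a controller and four clocks of unit speed. Changes of speed are used to multiply clock values by Alur et al.\ (1995) and Henzinger et al.\ (1998), whose reductions employ more than two clocks. Two timers leave only one real number in memory when a timer expires, whereas the classical simulation of machines by piecewise affine maps uses two (Koiran, Cosnard and Garzon, 1994).

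We overcome this obstacle by storing counters in the Fourier coefficients of the \emph{distribution} of that one number. Several ingredients are borrowed. The encoding of counters as prime exponents is due to Minsky (1967); see also Conway (1987). The dilation operators that we use are familiar from operator algebras (e.g., Cuntz, 2008). The representation of signed weights by probabilities goes back to Turakainen (1969). The series that allows us to fix the signal follows an interpolation idea of St\"ackel (1895).

Section~\ref{sec:main} defines the class of systems, and states and proves the main result. Section~\ref{sec:app} treats the case of one timer and gives consequences for decay rates and almost sure stability. We write $\lfloor y\rfloor$ and $\{y\}$ for the integer and fractional parts of $y$, and $\ord_p g$ for the exponent of a prime $p$ in a nonzero rational $g$. For $\nu\in\mathbb Z$ we let $\chi_\nu(y)=e^{2\pi\mathrm i\nu y}$, and $\hat f(\nu)$ denotes the corresponding Fourier coefficient of $f\in L^2(0,1)$. A matrix is Metzler if its off-diagonal entries are nonnegative. A random variable $R\ge0$ has an exponential moment if $E[e^{\beta R}]<\infty$ for some $\beta>0$.

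\section{Undecidability of mean stability}\label{sec:main}

We begin with the switching signals. They are generalized semi-Markov processes with mode-dependent speeds (see Glynn, 1989), in which every non-exponential timer has a deterministic workload.

\begin{defn}\label{def:signal}
A \emph{signal with $d$ timers} is specified by a finite set $\Lambda$ of modes, an initial mode $\lambda_0$, an infinitesimal generator $Q=[q_{\lambda\mu}]$ on $\Lambda$ and, for $j=1,\dots,d$, a stochastic matrix $P_j$ on $\Lambda$, speeds $v_j\colon\Lambda\to(0,\infty)$, and workloads $w_j\colon\Lambda\to[0,\infty)$. All these numbers are rational. The right-continuous mode process $\sigma$ and the remaining work $y_j$ of timer $j$ evolve as follows.
\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item The mode jumps from $\lambda$ to $\mu\ne\lambda$ at rate $q_{\lambda\mu}$.
\item While $y_j$ is positive, it decreases at speed $v_j(\sigma_t)$. When it reaches zero, timer $j$ \emph{expires} and the mode makes one transition according to $P_j$. Simultaneous expiries are processed in the order of their indices.
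\item Initially $y_j=0$. At time zero, and after the events in (T1) and (T2) even if the mode is unchanged, every timer with $y_j=0$ receives the work $w_j(\sigma_t)$.
\end{enumerate}
\end{defn}

Almost surely, only finitely many events occur in a bounded interval. A timer with $v_j\equiv w_j\equiv1$ expires exactly at the positive integers. We call it a \emph{sampler}, and we call the nonnegative integers \emph{ticks}. A general timer can be regarded as a repair facility whose speed and next job depend on the mode.

\begin{defn}
Let $\sigma$ be as above, let $A_\lambda\in\mathbb Q^{n\times n}$ for $\lambda\in\Lambda$, and let $m$ be a positive integer. The system $dx/dt=A_{\sigma_t}x$ is \emph{exponentially $m$th mean stable} if, for some $C,\beta>0$,
\begin{equation}\label{eq:stable}
E[\norm{x(t)}^m]\le Ce^{-\beta t}\norm{x(0)}^m
\end{equation}
holds for all $t\ge0$ and $x(0)\in\mathbb R^n$.
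\end{defn}

We denote the transition matrix of the system by $\Phi(t;s)$. The signal is \emph{regenerative} if there are random times $0=\tau_0<\tau_1<\cdots$ that cut it into independent and identically distributed cycles. Given a labeling $\ell\colon\Lambda\to\{0,1,2\}$, we consider the scalar system
\[
\Sigma(a_1,a_2):\ \frac{dx}{dt}=a_{\ell(\sigma_t)}x,\qquad a_0=0.
\]
Our main result reads as follows.

\begin{thm}\label{thm:main}
Let $V=\{v,v',v''\}$ consist of positive rationals such that $(v'/v)^i(v''/v)^j\ne1$ for all integer pairs $(i,j)\ne(0,0)$. There exist a signal $\sigma$ with two timers and a labeling $\ell$ with the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The first timer is a sampler, the second has its speeds in $V$, and almost surely the two never expire simultaneously.
\item $\sigma$ is regenerative and $\tau_1$ has an exponential moment.
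\item For each positive integer $m$, no algorithm decides, given rationals $a_1<0<a_2$, whether $\Sigma(a_1,a_2)$ is exponentially $m$th mean stable.
\end{enumerate}
\end{thm}

The hypothesis holds for $V=\{1,2,3\}$. It also holds for $V=\{1,1-1/k,1+1/k\}$ with any even $k\ge4$, since $k-1$, $k$, and $k+1$ are then pairwise coprime.

\subsection{Proof}

The proof has three steps. Proposition~\ref{prop:trial} shows that one random number and one sign can verify, in expectation, a computation with two counters. Proposition~\ref{prop:signal} builds this verification into the cycle of a signal with two timers. Proposition~\ref{prop:stab} expresses stability in terms of that cycle.

We refer to the second timer as the facility. Dividing its speeds and workloads by $v$ does not alter the signal, so we assume $v=1$. Let $\Gamma$ be the multiplicative group generated by $V$. The vectors of prime exponents of $v'$ and $v''$ are linearly independent. Hence there are distinct primes $p_1,p_2$ such that $g\mapsto(\ord_{p_1}g,\ord_{p_2}g)$ maps $\Gamma$ onto a subgroup of finite index in $\mathbb Z^2$. We can therefore fix $g_1,g_2\in\Gamma$ with
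\begin{equation}\label{eq:g}
\ord_{p_i}g_i>0,\qquad \ord_{p_i}g_j=0\quad(i\ne j).
\end{equation}

Consider a pair $(Y,\zeta)$ consisting of a number in $(0,1)$ and a sign $\pm1$. To \emph{scramble} $\zeta$ means to multiply it by an independent fair sign. We use three operations on the pair, each with fresh randomness.
\begin{itemize}[leftmargin=*]
\item $\mathsf M(g)$, for $g=s/t\in\Gamma$ in lowest terms: replace $Y$ by $\{(tY+J)/s\}$, where $J$ is uniform on $\{0,\dots,s-1\}$.
\item $\mathsf Z(p)$, for a prime $p$: with probability $1/2$ do nothing. Otherwise reverse $\zeta$ and replace $Y$ by $\{Y+J/p\}$, where $J$ is uniform on $\{0,\dots,p-1\}$.
\item $\mathsf K$: scramble $\zeta$ if $Y<1-1/p_1$.
\end{itemize}

A \emph{counter word} is a finite sequence of the symbols $\inc_i$, $\dec_i$, and $\zero_i$, where $i=1,2$. It acts on two counters $c_1,c_2$ starting from zero: $\inc_i$ adds one to $c_i$, $\dec_i$ subtracts one, and $\zero_i$ changes nothing. The word is \emph{legal} if $\dec_i$ occurs only when $c_i>0$ and $\zero_i$ occurs only when $c_i=0$. It is \emph{closed} if it is legal and ends with $c_1=c_2=0$.

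The \emph{trial} of a counter word $\omega$ is the following experiment. Start with $Y$ uniform on $(0,1)$ and $\zeta=1$, and apply $\mathsf K$, $\mathsf Z(p_1)$, and $\mathsf Z(p_2)$. Then read $\omega$, applying $\mathsf M(g_i)$ for $\inc_i$, $\mathsf M(1/g_i)$ for $\dec_i$, and $\mathsf Z(p_i)$ for $\zero_i$. Finally apply $\mathsf K$ again. Let $\gamma(\omega)$ be the expectation of the final sign.

\begin{prop}\label{prop:trial}
The number $\gamma(\omega)$ is rational and can be computed from $\omega$. It is zero if $\omega$ is illegal, and positive if $\omega$ is closed.
\end{prop}

\begin{pf}
Fix the outcomes of the finitely many discrete random choices. Every later value of $Y$ is then a piecewise affine function of its initial value, with finitely many pieces and rational data. The final sign is thus a step function with computable rational breakpoints. Integrating it and averaging over the choices proves the first claim.

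We say that $(Y,\zeta)$ has signed density $f\in L^2(0,1)$ if $E[\zeta h(Y)]=\int_0^1fh\,dy$ for all bounded measurable $h$. By the uniqueness of Fourier coefficients of measures, this is equivalent to $E[\zeta\chi_{-\nu}(Y)]=\hat f(\nu)$ for all $\nu$. Averaging over $J$ gives
\[
E\bigl[\zeta\chi_{-\nu}((tY+J)/s)\bigr]=
\begin{cases}\hat f(\nu t/s),& s\mid\nu,\\ 0,&\text{otherwise.}\end{cases}
\]
It follows that $\mathsf M(g)$ acts on signed densities as the bounded linear operator
\begin{equation}\label{eq:M}
\chi_\nu\mapsto\begin{cases}\chi_{g\nu},& g\nu\in\mathbb Z,\\ 0,&\text{otherwise.}\end{cases}
\end{equation}
The same averaging shows that $\mathsf Z(p)$ acts as
\begin{equation}\label{eq:Z}
\chi_\nu\mapsto\begin{cases}\chi_\nu/2,& p\nmid\nu,\\ 0,& p\mid\nu.\end{cases}
\end{equation}
The operation $\mathsf K$ multiplies the signed density by the indicator function $\phi$ of $(1-1/p_1,1)$. Hence, just before $\omega$ is read, the signed density is
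\[
\frac14\sum_{\gcd(\nu,p_1p_2)=1}\hat\phi(\nu)\chi_\nu .
\]

Let us follow one function $\chi_\nu$ in this sum. After a legal prefix of $\omega$ with counter values $(c_1,c_2)$, it has either vanished or become a positive multiple of $\chi_{\nu'}$, where $\nu'=\nu g_1^{c_1}g_2^{c_2}$. By \eqref{eq:g},
\[
\ord_{p_i}\nu'=c_i\ord_{p_i}g_i .
\]
If the next symbol is $\dec_i$ and $c_i=0$, then $\nu'/g_i$ is not an integer, and \eqref{eq:M} annihilates the function. If the next symbol is $\zero_i$, then \eqref{eq:Z} annihilates it when $c_i>0$ and halves it when $c_i=0$. Therefore, the first illegal symbol annihilates every remaining term. Since the operators are bounded, $\gamma(\omega)=0$ for illegal $\omega$.

Now let $\omega$ be closed and contain $k$ symbols of the form $\zero_i$. Let $\mathcal N$ be the set of integers $\nu$ coprime to $p_1p_2$ such that $\nu g_1^{c_1}g_2^{c_2}\in\mathbb Z$ for every pair $(c_1,c_2)$ visited by $\omega$. Reading $\omega$ maps $\chi_\nu$ to $2^{-k}\chi_\nu$ for $\nu\in\mathcal N$ and annihilates the other terms. Multiplying by $\phi$ and integrating, we obtain
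\begin{equation}\label{eq:gamma}
\begin{aligned}
\gamma(\omega)&=2^{-k-2}\sum_{\nu\in\mathcal N}\abs{\hat\phi(\nu)}^2\\
&=2^{-k-2}\sum_{\nu\in\mathcal N}\frac{\sin^2(\pi\nu/p_1)}{\pi^2\nu^2}.
\end{aligned}
\end{equation}
Every term is positive because $p_1\nmid\nu$. The finitely many numbers $g_1^{c_1}g_2^{c_2}$ involved have denominators coprime to $p_1p_2$, by \eqref{eq:g} and $c_i\ge0$. The product of these denominators lies in $\mathcal N$, so $\gamma(\omega)>0$.
\end{pf}

Fix a recursively enumerable, undecidable set $H$ of positive integers. Let $\kappa$ be a computable map from the positive integers onto $H$ that takes each value infinitely often. For $l\ge1$, define
\[
I_l=\{1,\dots,l\}\setminus\{\kappa(l)\},\qquad
\Pi_l(z)=\prod_{j\in I_l}(z-2^{-j})^2 .
\]
By a \emph{sojourn} we mean a time interval whose length is exponentially distributed with mean one.

\begin{prop}\label{prop:signal}
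There exist a signal and a labeling that satisfy (i) and (ii) of Theorem~\ref{thm:main} and have the following further properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item A cycle begins at a tick. Its first part has a length $R$ with an exponential moment, contains a random number $S$ of sojourns with label $1$, and produces a sign $\zeta$. If $\zeta=-1$, one sojourn with label $2$ follows. The cycle ends at the next tick. Outside the sojourns, the label is $0$.
\item The lengths of the sojourns are drawn independently of each other and of $(S,\zeta)$. The length for label $2$ is drawn independently of the whole first part.
\item For $z\in(0,1)$, the functions $U(z)=E[z^S]$ and $F(z)=E[\zeta z^S]$ satisfy $F(z)<U(z)<1$. For rational $z$, the number $U(z)$ is rational and can be computed from $z$.
\item There is a computable sequence of positive rationals $b_l$ such that, for $z\in(0,1)$,
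\begin{equation}\label{eq:F}
F(z)=\sum_{l=1}^\infty b_l\Pi_l(z).
\end{equation}
\end{enumerate}
\end{prop}

We will describe the signal as a procedure with finite memory. A mode records the position in the procedure and the content of the memory. Discrete random choices are made at ticks through $P_1$, and unspecified transitions of $P_1$ and $P_2$ are self-loops. The facility \emph{holds} $y$ at a tick if its remaining work at that tick is $y$.

A facility that holds $y\in(0,1)$ and runs with speed $1$ and workload $1$ holds $y$ again at the next tick. We use this setting whenever the number is to be preserved, and we allot one such period to each step that only changes the memory. The next lemma shows how to modify the number.

\begin{lem}\label{lem:affine}
Let $g\in\Gamma$ and let $b\ge0$ be rational. There is a routine with finitely many modes, speeds in $V$, and bounded duration that has the following effect. If the facility holds an irrational $y\in(0,1)$ at the starting tick, then at the final tick it holds $\{gy+b\}$, and $\lfloor gy+b\rfloor$ is in the memory. The facility does not expire at a tick during the routine.
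\end{lem}

\begin{pf}
Suppose that the facility holds an irrational $y>0$ with a known upper bound, and let $u,u'\in V$. Run the facility at speed $u$. It expires after time $y/u$, which is not an integer. By counting ticks, for which finitely many modes suffice, the procedure knows $i=\lfloor y/u\rfloor$ at that moment. Let the expiry lead to a mode with speed $u'$ and workload $u'(i+1)+e_i$, where $e_i$ is rational. At the next tick the remaining work is
\[
u'(i+1)+e_i-u'\Bigl(i+1-\frac yu\Bigr)=\frac{u'}{u}\,y+e_i,
\]
provided that this number is positive. In that case the workload is positive, and no further expiry occurs before the tick.

Taking $e_i=0$, we can multiply $y$ by any ratio of speeds, and hence by $g$ in finitely many steps. Taking $u=u'=1$ and $e_i=b$ adds $b$. Finally, taking $u=u'=1$ and $e_i=-i$ extracts the fractional part and reveals the integer part. All intermediate values are positive, irrational, and bounded in terms of $g$ and $b$.
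\end{pf}

Thus the signal can perform $\mathsf M(g)$ and $\mathsf Z(p)$, with $Y$ held by the facility and $\zeta$ kept in the memory. It can also perform $\mathsf K$: adding $1/p_1$ modulo one reveals whether $Y<1-1/p_1$, and adding $1-1/p_1$ modulo one then restores $Y$.

\def\Elproofname{PROOF of Proposition~\ref{prop:signal}.}
\begin{pf}
\emph{The program.} We use finite flow charts with five kinds of instructions: increment a counter; test a counter, taking one branch if it is zero and otherwise decrementing it and taking another; choose freely between two branches; print $\mathsf a$ or $\mathsf b$; and halt. Let $u_l$ be the concatenation of the words $\mathsf a\mathsf b^j\mathsf a\mathsf b^j$ over $j\in I_l$, in increasing order.

Since $\kappa$ is computable, there is a program with finitely many counters that selects $l\ge1$ in a loop controlled by a free choice, and then deterministically prints $u_l$ and halts. By Minsky (1967, Chapter~14), the increments and tests of such a program can be replaced by deterministic routines on two counters, one of which stores the original counter values as exponents of distinct primes. We make this replacement, keep the other instructions, and empty both counters before halting. The resulting program $\mathcal P$ starts with both counters at zero. It has exactly one halting run $\omega_l$ for each $l\ge1$, and no others. This run can be computed from $l$, and it prints $u_l$.

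A \emph{walk} is any path in the flow chart of $\mathcal P$ from the start to a halting instruction, whether or not it takes the correct branches of the tests. It determines a counter word, with $\zero_i$ or $\dec_i$ recording the branch taken at a test. We use the same letter for a walk and its word. The walks with legal words are exactly the runs $\omega_l$, and these are closed.

\emph{The cycle.} A cycle starts at a tick in mode $\lambda_0$, with the facility idle, and consists of the following steps.
\begin{enumerate}[label=\arabic*.,leftmargin=*]
\item At rate $1$, jump from $\lambda_0$ to a mode $\lambda_1$, which starts a job of workload $1$ at speed $1$. From $\lambda_1$, jump at rate $1$ to a mode $\lambda_2$ with the same speed. If a tick occurs in $\lambda_1$, go to step~2. If $\lambda_2$ is reached first, let the job finish without starting another, and repeat step~1 from the following tick.
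\item Let $Y$ be the number held by the facility. Set $\zeta=1$ and apply $\mathsf K$, $\mathsf Z(p_1)$, and $\mathsf Z(p_2)$.
\item Move through the flow chart of $\mathcal P$. Before each instruction, \emph{abort} with probability $1/2$, that is, scramble $\zeta$ and go to step~4. Decide every branch by a fair coin. For each symbol of the resulting counter word, apply the operation prescribed in the trial. At a halting instruction, apply $\mathsf K$ and go to step~4. Treat the print instructions as follows, preserving $Y$.
\begin{itemize}[leftmargin=*]
\item For $\mathsf a$, toss a fair coin and store the result. On heads, make a sojourn with label $1$ and wait for the next tick. On tails, reverse $\zeta$.
\item For $\mathsf b$, if the stored result is tails, reverse $\zeta$ with probability $1/4$. The stored result is heads at the start of the cycle.
\end{itemize}
\item Let the current job finish without starting another, and wait for the following tick. This ends the first part.
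\item If $\zeta=-1$, make a sojourn with label $2$. In either case, return to $\lambda_0$ at the next tick.
\end{enumerate}
A sojourn is realized by a mode that is left at rate $1$ under (T1) and is not left under (T2). All other modes have label $0$. The procedure has finite memory and rational parameters, so it defines a signal with two timers. Its cycles are independent and identically distributed.

In an attempt at step~1, let $s$ be the fractional part of the time of the jump to $\lambda_1$. Its density is proportional to $e^{-s}$. Given $s$, the attempt succeeds with probability $e^{-(1-s)}$, and the facility then holds $s$. The product of the two factors is constant, so $Y$ is uniform on $(0,1)$ at the start of step~2. In particular, it is almost surely irrational and remains so. Lemma~\ref{lem:affine} then gives (i).

The attempts at step~1 are independent and identically distributed. They succeed with positive probability, and their lengths have an exponential moment. The number of instructions in step~3 is dominated by a geometric random variable. Each instruction lasts at most a constant plus one sojourn, whose length is independent of that number. Steps~2 and~4 have bounded lengths. Hence $R$ has an exponential moment, which proves (a) and (ii). Property (b) holds because the lengths of the sojourns affect neither $Y$ nor any discrete choice.

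\emph{The functions $U$ and $F$.} For an instruction $\iota$, let $U_\iota$ be the expectation of $z^{S'}$, where $S'$ counts the sojourns with label $1$ still to come when step~3 arrives at $\iota$. The movement through the flow chart does not depend on $Y$. Therefore $U_\iota=1$ at a halting instruction, and otherwise
\[
U_\iota=\frac12+\frac{\eta_\iota}{2}\,\overline U_\iota .
\]
Here $\overline U_\iota$ is the average of the values at the successors of $\iota$, and $\eta_\iota$ equals $(1+z)/2$ if $\iota$ prints $\mathsf a$ and $1$ otherwise. The right-hand sides define a contraction in the maximum norm, so this finite linear system has a unique solution. For rational $z$, solving it gives $U(z)$ as a rational number.

Since $u_2$ is nonempty, $P(S\ge1)>0$ and thus $U(z)<1$. An abort before the first instruction can yield $\zeta=-1$, so that
\[
U(z)-F(z)=2E[z^S1_{\{\zeta=-1\}}]>0 .
\]
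This proves (c).

Aborted cycles contribute zero to $F(z)$. Now condition on the event that step~3 completes a given walk $\omega$. Its probability $p(\omega)$ is a power of $1/2$ that can be computed from $\omega$. Write $\zeta=\zeta'\zeta''$, where $\zeta''$ collects the reversals made by print instructions. Then $\zeta'$ is the final sign of the trial of $\omega$, and it is conditionally independent of $(\zeta'',S)$. By Proposition~\ref{prop:trial}, illegal walks contribute zero.

For the run $\omega_l$, the printed blocks $\mathsf a\mathsf b^j$ contribute independent factors to $\zeta''z^S$. Such a factor equals $z$ on heads and has mean $-2^{-j}$ on tails. Its expectation is therefore $(z-2^{-j})/2$. Each $j\in I_l$ occurs in two blocks, so \eqref{eq:F} holds with
\[
b_l=4^{-\abs{I_l}}\,p(\omega_l)\,\gamma(\omega_l).
\]
By Proposition~\ref{prop:trial}, these are computable positive rationals. This proves (d).
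\end{pf}
\def\Elproofname{PROOF.}

From now on, $\sigma$ and $\ell$ are those of Proposition~\ref{prop:signal}. They do not depend on $m$. Because the cycles are unbounded, we verify directly that the one-cycle criterion remains valid.

\begin{prop}\label{prop:stab}
Let $a_1<0<a_2<1/m$, and put $z_i=1/(1-ma_i)$. Then $\mathcal A=E[\Phi(\tau_1;0)^m]$ is given by
\begin{equation}\label{eq:A}
\mathcal A=U(z_1)+\frac{z_2-1}{2}\bigl(U(z_1)-F(z_1)\bigr),
\end{equation}
and $\Sigma(a_1,a_2)$ is exponentially $m$th mean stable if and only if $\mathcal A<1$.
\end{prop}

\begin{pf}
A sojourn with label $i$ multiplies $\abs x^m$ by a factor with mean $z_i$. By (a) and (b),
\[
\mathcal A=E\Bigl[z_1^S\Bigl(1+(z_2-1)\frac{1-\zeta}{2}\Bigr)\Bigr],
\]
which is \eqref{eq:A}. By linearity we may take $x(0)=1$.

Suppose that \eqref{eq:stable} holds with rate $\beta$. The times $\tau_i$ are distinct integers with $\tau_i\ge i$, and $E[x(\tau_i)^m]=\mathcal A^i$. Hence
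\[
\sum_{i=0}^\infty(e^{\beta/2}\mathcal A)^i\le\sum_{t=0}^\infty e^{\beta t/2}E[x(t)^m]<\infty,
\]
and therefore
\begin{equation}\label{eq:margin}
\mathcal A<e^{-\beta/2}<1 .
\end{equation}

Conversely, suppose that $\mathcal A<1$. Let $T$ be the length drawn for the sojourn with label $2$ in the first cycle, and let $W=\sup_{t\le\tau_1}x(t)^m$. Then $\tau_1\le R+T+1$ and $W\le e^{ma_2T}$. Since $T$ is independent of $R$ and $ma_2<1$, we have $E[e^{\beta\tau_1}W]<\infty$ for all small $\beta>0$. By dominated convergence, we can choose such a $\beta$ for which $\rho=E[e^{\beta\tau_1}x(\tau_1)^m]<1$. Splitting according to the cycle that contains $t$ and using the independence of the cycles, we obtain
\[
e^{\beta t}E[x(t)^m]\le\sum_{i=0}^\infty\rho^i\,E[e^{\beta\tau_1}W].
\]
The right-hand side is finite and does not depend on $t$.
\end{pf}

It remains to prove (iii) of Theorem~\ref{thm:main}. Given a positive integer $k$, put $z_1=2^{-k}$ and compute the rational numbers
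\[
F_k=\sum_{l<k}b_l\Pi_l(z_1),\qquad
z_2=1+\frac{2(1-U(z_1))}{U(z_1)-F_k}.
\]
Since $F_k\le F(z_1)<U(z_1)<1$, we have $z_2>1$. Thus the rationals
\begin{equation}\label{eq:instance}
a_1=\frac{1-2^k}{m},\qquad a_2=\frac{1-1/z_2}{m}
\end{equation}
satisfy the assumptions of Proposition~\ref{prop:stab}. Substituting into \eqref{eq:A} and using \eqref{eq:F}, we find
\begin{equation}\label{eq:final}
\mathcal A=1-\frac{z_2-1}{2}\sum_{l\ge k}b_l\Pi_l(2^{-k}).
\end{equation}
For $l\ge k$, the number $\Pi_l(2^{-k})$ is positive if $\kappa(l)=k$ and is zero otherwise. If $k\notin H$, then $\mathcal A=1$. If $k\in H$, then $\kappa(l)=k$ for some $l\ge k$, and so $\mathcal A<1$. By Proposition~\ref{prop:stab}, the system with coefficients \eqref{eq:instance} is exponentially $m$th mean stable exactly when $k\in H$. As $H$ is undecidable, Theorem~\ref{thm:main} follows.

\section{Applications}\label{sec:app}

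In this section, we first show that Theorem~\ref{thm:main} gives the smallest number of timers at which decidability fails. We then apply the construction to decay rates and to almost sure stability.

\subsection{Systems with one timer}

Let $x^{[m]}$ be the vector of the monomials of degree $m$ in $x$, each scaled by the square root of its multinomial coefficient. Define $A^{[m]}$ by $(Ax)^{[m]}=A^{[m]}x^{[m]}$, and $A_{[m]}$ by $(e^{At})^{[m]}=e^{A_{[m]}t}$.

We use the main theorem of Ogura and Preciado (2016) in the following form. Let $\sigma$ be Markov regenerative, with a time-homogeneous embedded Markov renewal process $(\theta_k,\tau_k)$ whose states form a finite set $\Theta$. Assume that $0<\tau_{k+1}-\tau_k\le T$ almost surely for a constant $T$, and that $m$ is even or all $A_\lambda$ are Metzler. Then the system is exponentially $m$th mean stable from every $\theta_0\in\Theta$ if and only if the matrix with blocks
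\begin{equation}\label{eq:OP}
\mathcal A_{ij}=E\bigl[1_{\{\theta_1=i\}}\Phi(\tau_1;0)^{[m]}\mid\theta_0=j\bigr]
\end{equation}
is Schur stable, that is, has spectral radius less than one.

The next statement combines this theorem with a transcendence argument of the kind used for Markov chains by Aziz et al.\ (2000). It covers all scalar systems.

\begin{prop}
There is an algorithm that, given a signal with one timer, rational matrices $A_\lambda$, and a positive integer $m$, decides exponential $m$th mean stability whenever $m$ is even or all $A_\lambda$ are Metzler.
\end{prop}

\begin{pf}
We drop the index of the timer. Put $\tau_0=0$ and $\theta_k=\sigma_{\tau_k}$. If $w(\theta_k)>0$, let $\tau_{k+1}$ be the next expiry. Otherwise let it be the earlier of the next jump and $\tau_k+1$. By induction, the remaining work at $\tau_k$ is $w(\theta_k)$. Hence $\sigma$ is Markov regenerative, and its cycle lengths are positive and at most $T=\max(1,\max w/\min v)$. Let $\Theta$ be the set of states that $\theta$ can reach from $\lambda_0$.

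Stability from $\lambda_0$ is equivalent to stability from every $j\in\Theta$. Indeed, choose $k$ with $P(\theta_k=j)>0$, and let $a=\max_\lambda\norm{A_\lambda}$. Since $\tau_k\le kT$,
\[
\norm{\Phi(\tau_k+t;\tau_k)}\le e^{2akT}\norm{\Phi(t;0)} .
\]
Taking $m$th moments on the event $\{\theta_k=j\}$ transfers exponential decay from $\lambda_0$ to $j$. It therefore suffices to test \eqref{eq:OP} on $\Theta$.

Let $D$ be the diagonal matrix of the speeds. If $w(j)>0$, we use the completed work as the time variable. The system then becomes a Markov jump linear system with generator $D^{-1}Q$ and matrices $A_\lambda/v(\lambda)$, run for time $w(j)$. By the moment equation of such a system, the $j$th block column of $\mathcal A$ is that of $(P^\top\otimes I)e^{w(j)\mathcal B}$, where
\[
\mathcal B=(D^{-1}Q)^\top\otimes I+\bigoplus_{\lambda}\frac{(A_\lambda)_{[m]}}{v(\lambda)} .
\]
If $w(j)=0$, put $C_j=(A_j)_{[m]}+q_{jj}I$. Then $\mathcal A_{jj}=e^{C_j}$, and $\mathcal A_{ij}=q_{ji}\int_0^1e^{C_jt}\,dt$ for $i\ne j$.

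The matrices $\mathcal B$ and $C_j$ have algebraic entries. Using Jordan forms, we can write every entry of $\mathcal A$ as a finite sum $\sum_r\beta_re^{\alpha_r}$ with algebraic $\beta_r$ and distinct algebraic $\alpha_r$. These sums form a ring. By the Lindemann--Weierstrass theorem (Baker, 1975, Theorem~1.4), such a sum vanishes only if every $\beta_r$ is zero. The sign of a nonzero real sum can be found by numerical evaluation.

The transition probabilities of $\theta$ have the same form, as one sees by taking $A_\lambda=0$, so $\Theta$ can be computed. Finally, the Schur--Cohn test reduces Schur stability to the signs of finitely many integer polynomials in the entries of $\mathcal A$. All these signs can be determined.
\end{pf}

\subsection{Decay rates}

Theorem~\ref{thm:main} excludes any algorithm that converts $(a_1,a_2)$ into an equivalent linear matrix inequality or eigenvalue test with algebraic entries, since such tests are decidable. It also has the following quantitative form.

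\begin{cor}
Fix $m$, and let $\sigma$ and $\ell$ be those of Proposition~\ref{prop:signal}. For every computable function $\beta\colon\mathbb Q^2\to\mathbb Q_{>0}$, there are rationals $a_1,a_2$ such that $\Sigma(a_1,a_2)$ is exponentially $m$th mean stable but does not satisfy \eqref{eq:stable} with the rate $\beta(a_1,a_2)$ for any $C$.
\end{cor}

\begin{pf}
The walks with more than $L$ instructions have total probability at most $2^{-L}$. The contribution of the remaining walks to $F(z)$ can be computed exactly for rational $z$. Thus \eqref{eq:A} can be evaluated to any prescribed accuracy. Suppose that the claim fails for some $\beta$. By \eqref{eq:margin} and \eqref{eq:final}, the coefficients \eqref{eq:instance} then give $\mathcal A<e^{-\beta(a_1,a_2)/2}$ if $k\in H$, and $\mathcal A=1$ otherwise. Numerical evaluation separates these cases and decides $H$, a contradiction.
\end{pf}

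\begin{rem}
The obstruction concerns exact criteria. By \eqref{eq:A}, the stable part of the region $a_1<0<a_2<1/m$ is
\[
z_2<1+\frac{2(1-U(z_1))}{U(z_1)-F(z_1)} .
\]
Since $U$ and $F$ are power series with absolutely summable coefficients, the boundary is a real-analytic curve, and it can be computed to any accuracy. What cannot be decided is whether a given rational point lies on it. Kiefer (2018) found a similar contrast between approximation and exact comparison for the distance between hidden Markov models.
\end{rem}

\subsection{Almost sure stability}

If the signal is part of the input, the coefficients can be fixed, and the construction also applies to sample paths.

\begin{cor}
Fix $V$ as in Theorem~\ref{thm:main}. Given a labeled signal with two timers that satisfies (i) and (ii), it is undecidable whether the solutions of $\Sigma(-1,1)$ converge to zero almost surely. It is also undecidable whether label $1$ is reached before label $2$ with probability greater than $1/2$.
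\end{cor}

\begin{pf}
Take a deterministic two-counter program without print instructions that empties its counters before halting. Whether such a program halts from zero counters is undecidable (Minsky, 1967). Use it in place of $\mathcal P$, and change step~5 so that a sojourn with label $1$ is made when $\zeta=1$. This construction is effective. By Proposition~\ref{prop:trial}, $E[\zeta]>0$ if the program halts, and $E[\zeta]=0$ otherwise. Label $1$ comes first with probability $(1+E[\zeta])/2$, which proves the second claim.

For $x(0)\ne0$, the increment of $\log\abs x$ over a cycle is $-\zeta T$, where $T$ is an independent exponential variable of mean one. Moreover, $\abs x$ is monotone within each cycle. If $E[\zeta]>0$, the strong law of large numbers gives $x(t)\to0$ almost surely. If $E[\zeta]=0$, the increments are symmetric. Then $P(\abs{x(\tau_i)}\ge\abs{x(0)})\ge1/2$ for all $i$, which rules out almost sure convergence to zero.
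\end{pf}

We close with an example of the mechanism behind these results. For $V=\{1,2,3\}$ we can take $p_1=g_1=2$ and $p_2=g_2=3$. The symbol $\inc_1$ can then be performed in one sampling period. The facility finishes its job at speed $2$ and starts a job of workload $1+J/2$ at speed $1$, where $J$ is a fair bit. At the next tick it holds $(Y+J)/2$.

The symbol $\dec_1$ doubles this number modulo one and so restores $Y$. If instead $\inc_1$ is followed by the illegal symbol $\zero_1$, the two branches of $\mathsf Z(2)$ cancel, because the law of $(Y,\zeta)$ is already invariant under a shift of $Y$ by $1/2$. For a closed word with $k$ zero tests, \eqref{eq:gamma} gives
\[
\gamma(\omega)=2^{-k-2}\sum_{\gcd(\nu,6)=1}\frac{1}{\pi^2\nu^2}=\frac{2^{-k}}{18}.
\]

\section{Conclusion}

In this paper, we have determined how many deterministic timers with mode-dependent speeds an exact algorithmic test for mean stability can accommodate. For rational data, with $m$ even or Metzler coefficient matrices, the criterion of Ogura and Preciado decides stability under one timer. With a periodic sampler and one repair facility, stability is undecidable already for a fixed regenerative signal and a scalar system. Our construction needs the two timers to interact, and it needs three speeds with multiplicatively independent ratios. It does not settle the case of a facility with only one or two speeds.

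\section*{References}

\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Akshay, S., Bouyer, P., Krishna, S.~N., Manasa, L. and Trivedi, A. (2016). Stochastic timed games revisited. \emph{Proc.\ MFCS}. arXiv:1607.05671.

Alur, R., Courcoubetis, C., Halbwachs, N., Henzinger, T.~A., Ho, P.-H., Nicollin, X., Olivero, A., Sifakis, J. and Yovine, S. (1995). The algorithmic analysis of hybrid systems. \emph{Theoret.\ Comput.\ Sci.} 138, 3--34.

Antunes, D., Hespanha, J.~P. and Silvestre, C. (2013). Stability of networked control systems with asynchronous renewal links: an impulsive systems approach. \emph{Automatica} 49, 402--413.

Aziz, A., Sanwal, K., Singhal, V. and Brayton, R. (2000). Model-checking continuous-time Markov chains. \emph{ACM Trans.\ Comput.\ Logic} 1, 162--170.

Baker, A. (1975). \emph{Transcendental Number Theory}. Cambridge University Press.

Blondel, V.~D. and Tsitsiklis, J.~N. (2000). The boundedness of all products of a pair of matrices is undecidable. \emph{Systems Control Lett.} 41, 135--140.

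Br\'azdil, T., Kr\v{c}\'al, J., K\v{r}et\'insk\'y, J. and \v{R}eh\'ak, V. (2011). Fixed-delay events in generalized semi-Markov processes revisited. \emph{Proc.\ CONCUR}. arXiv:1106.1424.

Choi, H., Kulkarni, V.~G. and Trivedi, K.~S. (1994). Markov regenerative stochastic Petri nets. \emph{Performance Evaluation} 20, 337--357.

Conway, J.~H. (1987). FRACTRAN: a simple universal programming language for arithmetic. In \emph{Open Problems in Communication and Computation}. Springer.

Cuntz, J. (2008). $C^*$-algebras associated with the $ax+b$-semigroup over $\mathbb N$. In \emph{$K$-Theory and Noncommutative Geometry}. European Mathematical Society.

Glynn, P.~W. (1989). A GSMP formalism for discrete event systems. \emph{Proc.\ IEEE} 77, 14--23.

Henzinger, T.~A., Kopke, P.~W., Puri, A. and Varaiya, P. (1998). What's decidable about hybrid automata? \emph{J.\ Comput.\ System Sci.} 57, 94--124.

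Kiefer, S. (2018). On computing the total variation distance of hidden Markov models. \emph{Proc.\ ICALP}. arXiv:1804.06170.

Koiran, P., Cosnard, M. and Garzon, M. (1994). Computability with low-dimensional dynamical systems. \emph{Theoret.\ Comput.\ Sci.} 132, 113--128.

Minsky, M.~L. (1967). \emph{Computation: Finite and Infinite Machines}. Prentice-Hall.

Ogura, M. and Martin, C.~F. (2015). Stability analysis of linear systems subject to regenerative switchings. \emph{Systems Control Lett.} 75. arXiv:1403.6764.

Ogura, M. and Preciado, V.~M. (2016). Stability of Markov regenerative switched linear systems. \emph{Automatica} 69. arXiv:1501.03474.

Quartz, T., Shevchenko, I.~O., De Sterck, H. and Liu, J. (2026). Mortality is undecidable for $2\times2$ integer matrices. arXiv:2611.06562.

St\"ackel, P. (1895). Ueber arithmetische Eigenschaften analytischer Functionen. \emph{Math.\ Ann.} 46, 513--520.

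Turakainen, P. (1969). Generalized automata and stochastic languages. \emph{Proc.\ Amer.\ Math.\ Soc.} 21, 303--309.

\emph{Uniform stability of continuous-time switched linear systems is undecidable}. Preprint, arXiv:2612.44214.

\endgroup

\end{document}
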